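# Distributed Support Detection on Bounded-Degree Networks with Faulty Nodes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study in-network detection of the common support of jointly sparse signals (JSM-2) when some nodes fail or lie. Each of $V$ nodes takes $m\ge k$ noisy Gaussian measurements of a $k$-sparse signal of length $n\gg k$. Each non-zero entry carries at least a share of order $1/k$ of the received power. On every connected graph of bounded degree, we show that the minimax average support error is governed by the number of nodes that the faults can cut off into groups smaller than $N_0=k\log(n/k)/m$. The bounds match up to constant factors in the error, in $m$ and in the number of faults, and up to an additive term of order $k/n+(N_0+1)/V$. The upper bound is attained by a polynomial-time thresholding iteration in which nodes transmit only their current support. On expanders with $V\ge C\log n$, it needs only $m=k$ and tolerates a constant fraction of faults. On planar graphs with a constant fraction of faults, every algorithm needs order $k\log(n/k)$ measurements per node.

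***Index Terms***— Compressed sensing, joint sparsity, iterative thresholding, Byzantine faults, graph expansion.

## 1. INTRODUCTION

At bounded signal-to-noise ratio, a sensor working alone needs order $k\log(n/k)$ Gaussian measurements to find most of the support of a $k$-sparse signal. Under the Joint Sparsity Model 2 (JSM-2) [2], the sensors have a common support and can share this cost. If the amplitudes are comparable, a Fusion Center (FC) serving $V$ sensors needs only order $k+(k/V)\log n$ measurements from each [3, 4].

Fosson, Matamoros, Antón-Haro and Magli [1] proposed to dispense with the FC, above all because its failure halts recovery. In their Distributed iterative Thresholding (DiT), neighbors exchange support information and adapt their thresholds to it. They give a convergence theorem for the supports but no guarantee that the limit is correct; see also [5]. The recovery guarantees for distributed greedy pursuits [6, 7] assume a restricted isometry at each node, which already costs order $k\log(n/k)$ measurements. These works leave open how much of the centralized gain survives when nodes fail, and whether support messages suffice to obtain it.

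Related problems have been studied outside compressed sensing. Without faults, one-bit consensus attains the centralized detection exponent on connected graphs [8]. Total variation penalties limit the influence of misbehaving nodes on consensus and optimization [9, 10]. On suitable expanders, protocols with unrestricted messages give agreement among most nodes despite arbitrary faults [11, 12]. To our knowledge, matching bounds for every bounded-degree topology were not known.

Here we give such bounds for support detection. The upper bound (Theorem 1) is attained by a relative of DiT whose thresholds respond to *accumulated* disagreement with the neighbors. The lower bound (Theorem 3) holds for all algorithms and uses only silent faults. Thus, up to constants and small additive terms, $f$ lying nodes do no more harm than $2f$ dead ones, and messages richer than supports do not help. On expanders we also obtain exact detection outside a small set determined by the faulty nodes (Theorem 2). This stronger guarantee can fail on graphs of arbitrarily large girth, even though the average error there is small (Theorem 4).

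Several tools are borrowed. The local statistic is a quantized form of those in [2, 4], the penalty is that of [9, 10], and Lemma 2 uses the projected gradient estimate of [13]. Pruning poorly connected nodes is in the spirit of [12], and Lemma 4 is a Peierls count. Theorem 4 uses glued executions [14], random hyperplane cuts [15] and the covering graphs of [16].

### 1.1. Notation

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected, has $V\ge2$ nodes, and has maximum degree at most $d$. The neighborhood $\mathcal N_v$ excludes $v$. For disjoint $X,Y\subseteq\mathcal V$, $e(X,Y)$ is the number of edges between them, and $\partial X=e(X,\mathcal V\setminus X)$. We write $\triangle$ for symmetric difference. Logarithms are natural. The positive constants $c,C$ may change from line to line and depend only on $d$ and the parameter $\theta$ below.

## 2. SIGNAL MODEL

Node $v$ observes
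$$y_v=A_vx_v+\eta_v,\tag{1}$$
where $A_v\in\mathbb R^{m\times n}$ has independent $N(0,1)$ entries and columns $a_{v,i}$, and $\eta_v\sim N(0,\sigma_v^2I)$ with $\sigma_v\ge0$. All matrices, signals and noise vectors are independent. Every $x_v$ has the same support $\Omega$, with indicator vector $s$ and $1\le|\Omega|\le k$. We assume $m\ge k\ge2$, since fewer than $k$ measurements cannot determine $k$ amplitudes even on a known support.

Fix $\theta\in(0,1/2]$ and consider the condition
$$x_{v,i}^2\ge\frac{\theta}{k}\left(\|x_v\|_2^2+\sigma_v^2\right).\tag{2}$$
The signals are *admissible* if (2) has probability at least $1/2$ for each $v$ and each $i\in\Omega$. They are *flat* if it has probability one. Standard Gaussian amplitudes, as used in [1], are admissible with $\theta=1/50$ when $\sigma_v^2\le k$. The nodes know $\theta$ and the upper bound $k$.

An unknown set $F$ of at most $f\le V$ nodes, fixed before the data are drawn, is *faulty*. Faulty nodes see all the data, may collude, and may send anything on each of their links. Every other node outputs an estimate $\hat\Omega_v$. We count faulty nodes as lost and define the average support error
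$$\varepsilon=\frac1V\Big(|F|+\sum_{v\notin F}\frac{|\hat\Omega_v\triangle\Omega|}{k}\Big).$$

Let $\varepsilon^\star$ be the infimum over algorithms of the worst value of $\mathbb E\varepsilon$ over flat signals, faulty sets and faulty behaviors. An algorithm here may use any finite number of rounds, unlimited computation, and unlimited messages along edges. It may also know the graph and all sensing matrices.

The topology enters through a form of fragmentability [17]:
$$\Phi(f,N)=\max_{|Z|\le f}\ \#\{v:\ v\in Z,\text{ or the component of }v\text{ in }\mathcal G-Z\text{ has fewer than }N\text{ nodes}\}.$$
The relevant group size is
$$N_0=\frac{k\log(n/k)}{m}.$$

## 3. THRESHOLDING WITH ACCUMULATED DISAGREEMENT

Each node first tests every column against its measurements. It sets $b_{v,i}=1$ if
$$(a_{v,i}^Ty_v)^2>\frac{\theta}{16k+\theta}\,\|a_{v,i}\|_2^2\,\|y_v\|_2^2,$$
and $b_{v,i}=0$ otherwise. For $i\notin\Omega$, the probability $p_0$ that $b_{v,i}=1$ depends only on $m,k,\theta$. The local *score* is
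$$h_{v,i}=b_{v,i}-p_0-2\gamma,$$
where $\gamma=\gamma(\theta)$ is given by Lemma 1.

The scheme is derived from the functional
$$-\sum_{v}\langle h_v,s_v\rangle+\mu\sum_{\{v,w\}\in\mathcal E}\|s_v-s_w\|_1,\qquad s_v\in\{0,1\}^n,\quad\|s_v\|_0\le k.\tag{3}$$
Its parts have the following roles.

1. The linear term rewards agreement with the local data. It replaces the residual term of [1].
2. The second term rewards support consensus. It also limits the influence of one link on one component to $\mu$.
3. The sparsity constraint limits the total influence of one link to $2k\mu$. Without it, a faulty node could attack all $n$ components at once.

### 3.1. Algorithm

DiT decreases its functional at every step. Algorithm 1 instead takes dual subgradient steps for (3). Each node keeps a bounded counter for every link and component. The counters shift its thresholds and are never transmitted.

**Algorithm 1** (parameters $\mu$ and $T$; step size $\tau=\gamma/d$)

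1. Each node $v$ computes $h_v$ and sets $q_{vw}(0)=0\in\mathbb R^n$ for $w\in\mathcal N_v$.
2. For $t=0,\dots,T-1$, each node $v$ does the following.
   - Compute $z_v(t)=h_v+\sum_{w\in\mathcal N_v}q_{vw}(t)$.
   - Let $\hat s_v(t)$ indicate the $k$ largest positive entries of $z_v(t)$, or all positive entries if there are fewer than $k$.
   - Send $\hat s_v(t)$ to the neighbors. Read a missing or malformed message as $0$.
   - Set $q_{vw}(t+1)=q_{vw}(t)+\tau(\hat s_w(t)-\hat s_v(t))$, and clip each entry to $[-\mu,\mu]$.
3. Node $v$ outputs the set $\hat\Omega_v$ of indices that it selected in more than $T/2$ iterations.

An iteration costs $O(dn)$ operations per node, and each message contains at most $k$ indices.

### 3.2. Average support error

**Theorem 1.** *Let the signals be admissible, let $N\ge1$ be an integer, and put*
$$L=\frac{\Phi(2f,N)+N}{f+1}.$$
*There is $C_0=C_0(\theta)$ such that Algorithm 1 with $\mu=C_0L$ satisfies, for every behavior of at most $f$ faulty nodes,*
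$$\mathbb E\varepsilon\le C\left[\frac{\Phi(2f,N)+N}{V}+\frac nk\,e^{-cmN/k}+e^{-cN}+\frac{L^2n}{kT}\right].\tag{4}$$
*For flat signals, the term $e^{-cN}$ can be omitted.*

Since $\mathcal G$ is connected, $f\le\Phi(2f,N)\le2f(1+dN)+N$. Hence $1\le L\le CN$, and the number of iterations needed does not grow with $V$.

*Proof.* We first control the scores and then derive a deterministic inequality for the iterates. We apply that inequality on a large, well-connected set of non-faulty nodes.

Put $g_{v,i}=h_{v,i}$ for $i\notin\Omega$ and $g_{v,i}=-h_{v,i}$ for $i\in\Omega$. Write $g_i(U)=\sum_{v\in U}g_{v,i}$. Positive values are misleading evidence. Let $I_i=m/k$ if $i\notin\Omega$ or the signals are flat, and let $I_i=1$ otherwise.

**Lemma 1.** *There are $\gamma\in(0,1/4]$ and $c_1>0$, depending only on $\theta$, such that $|g_{v,i}|\le1$ and, for every fixed $U\subseteq\mathcal V$,*
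$$\mathbb P\big(g_i(U)>-\gamma|U|\big)\le e^{-c_1I_i|U|}.$$

To prove this, condition on $x_v$ and set
$$\rho=\frac{x_{v,i}}{(\|x_v\|_2^2+\sigma_v^2)^{1/2}},\qquad\kappa=\frac{\theta}{16k},\qquad\alpha=\frac{\theta m}{k}.$$
Gaussian regression gives $a_{v,i}=\rho\chi\,y_v/\|y_v\|_2+\sqrt{1-\rho^2}\,w$. Here $\chi=\|y_v\|_2/(\|x_v\|_2^2+\sigma_v^2)^{1/2}$ has the $\chi_m$ law, and $w$ is a standard Gaussian vector independent of $y_v$. Splitting $w$ along $y_v$ and its orthogonal complement shows that
$$b_{v,i}=1\iff|\nu+\xi|>\sqrt\kappa\,\chi',\qquad\nu=\frac{\rho\chi}{\sqrt{1-\rho^2}}.$$
The variables $\xi\sim N(0,1)$, $\chi'\sim\chi_{m-1}$ and $\chi$ are independent. If $|\rho|=1$, we read $|\nu|=\infty$.

For $i\notin\Omega$ we have $\nu=0$, so
$$p_0\le\mathbb Ee^{-\kappa\chi'^2/2}=(1+\kappa)^{-(m-1)/2}\le e^{-\alpha/128}.$$

Now let $i\in\Omega$. With probability at least an absolute constant, (2) holds, $\chi\ge\sqrt m/2$, and $\sqrt m/4\le\chi'\le\sqrt m$. On this event, $r=\sqrt\kappa\chi'$ satisfies $r\ge\sqrt\theta/16$ and $|\nu|\ge2r$. The function
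$$r\mapsto\mathbb P(|2r+\xi|>r)-\mathbb P(|\xi|>r)$$
is continuous and positive for $r>0$, and tends to one as $r\to\infty$. It is therefore bounded away from zero for $r\ge\sqrt\theta/16$. Since $\mathbb P(|\nu+\xi|>r)$ is non-decreasing in $|\nu|$ for every $r$, we obtain
$$\mathbb P(b_{v,i}=1)\ge p_0+4\gamma$$
for some $\gamma=\gamma(\theta)>0$. In particular $p_0+4\gamma\le1$, so $|g_{v,i}|\le1$.

For every $i$ we now have $\mathbb Eg_{v,i}\le-2\gamma$. Hoeffding's inequality gives the bound $e^{-2\gamma^2|U|}$, which suffices when $I_i$ is below any fixed constant.

It remains to treat large $I_i$. For flat signals and $i\in\Omega$, the outcome $b_{v,i}=0$ requires $\chi<\frac34\sqrt m$, or $\chi'>2\sqrt m$, or $|\xi|\ge\sqrt\alpha/4$. So for flat signals, and also for $i\notin\Omega$, we have $\mathbb P(b_{v,i}\ne s_i)\le3e^{-c'\alpha}$ with an absolute $c'>0$. The event $g_i(U)>-\gamma|U|$ forces $b_{v,i}\ne s_i$ at $\gamma|U|$ or more nodes of $U$. Its probability is thus at most $2^{|U|}(3e^{-c'\alpha})^{\gamma|U|}$. This suffices for large $m/k$ and proves Lemma 1.

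Next, let $r_{v,i}$ be the fraction of the $T$ iterations in which $\hat s_{v,i}(t)\ne s_i$.

**Lemma 2.** *Let $H\subseteq\mathcal V\setminus F$. For $X\subseteq H$ define*
$$\Psi_i(X)=-g_i(X)-\frac\gamma2|X|+\mu\,e(X,H\setminus X)-\mu\,e(X,\mathcal V\setminus H),$$
*and let $X_{i,u}=\{v\in H:r_{v,i}>u\}$. Whatever the nodes outside $H$ send,*
$$\s_{} \sum_{i=1}^n\int_0^1\Psi_i(X_{i,u})\,du\le\frac{d^2\mu^2nV}{4\gamma T}.\tag{5}$$

Indeed, $\hat s_v(t)$ maximizes $\langle z_v(t),\cdot\rangle$ over binary vectors with at most $k$ ones. Hence
$$\sum_{v\in H}\langle z_v(t),\hat s_v(t)-s\rangle\ge0.\tag{6}$$
We average (6) over $t$ and examine its three kinds of terms.

The scores contribute $\sum_i\sum_{v\in H}g_{v,i}r_{v,i}$. A link from $v\in H$ to a node outside $H$ contributes at most $\mu\sum_ir_{v,i}$.

On a link inside $H$ we have $q_{wv}=-q_{vw}$. Write $q=q_{vw}$ and $\Delta(t)=\hat s_w(t)-\hat s_v(t)$. The link contributes the time average of $-\langle q(t),\Delta(t)\rangle$. Clipping is a Euclidean projection, so for every $q^*\in[-\mu,\mu]^n$,
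$$\|q(t+1)-q^*\|_2^2\le\|q(t)-q^*\|_2^2+2\tau\langle q(t)-q^*,\Delta(t)\rangle+\tau^2\|\Delta(t)\|_2^2.$$
Sum over $t$ with $q^*=\mu\,\mathrm{sign}(\sum_t\Delta(t))$, and use
$$\|\Delta(t)\|_2^2\le\|\hat s_v(t)-s\|_1+\|\hat s_w(t)-s\|_1.$$
The contribution of the link is then at most
$$-\mu\sum_i|r_{v,i}-r_{w,i}|+\frac{n\mu^2}{2\tau T}+\frac\tau2\sum_i(r_{v,i}+r_{w,i}).$$
There are at most $dV/2$ links, and $\tau d=\gamma$. Adding all contributions gives
$$\sum_i\Big[\sum_{v\in H}\Big(-g_{v,i}-\frac\gamma2-\mu|\mathcal N_v\setminus H|\Big)r_{v,i}+\mu\sum_{\substack{\{v,w\}\in\mathcal E\\ v,w\in H}}|r_{v,i}-r_{w,i}|\Big]\le\frac{d^2\mu^2nV}{4\gamma T}.$$
Writing each term as an integral over level sets yields (5).

We now choose $H$. Abbreviate $\Phi=\Phi(2f,N)$.

**Lemma 3.** *There is a set $H\subseteq\mathcal V\setminus F$, independent of the data, such that $|\mathcal V\setminus H|\le\Phi$, $\partial H\le(d+1)f$, and*
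$$|U|\le L\,e(U,H\setminus U)\qquad\text{for all }U\subseteq H\text{ with }|U|<N.\tag{7}$$

Start from $H=\mathcal V\setminus F$. While some $U$ violates (7), remove it from $H$ and mark its edges to the remaining nodes of $H$. We claim that $|\mathcal V\setminus H|\le\Phi$ throughout, and that at most $f$ edges are marked.

Both claims hold initially. Suppose they hold before a removal. After it, fewer than $\Phi+N$ nodes have been removed. Fewer than $(\Phi+N)/L=f+1$ edges are therefore marked.

Now delete from $\mathcal G$ the set $F$ and one endpoint of each marked edge. This deletes at most $2f$ nodes. Every node outside $H$ is either deleted or lies in a component contained in one of the removed sets. Hence $|\mathcal V\setminus H|\le\Phi$, which completes the induction. Finally, every edge leaving $H$ is marked or meets $F$. This proves Lemma 3.

Small subsets of $H$ are now held in place by their boundaries. Large subsets with small boundaries must rely on their own scores. Choose $\beta=\beta(\theta)\in(0,1]$ with
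$$\beta\log\big(e(1+1/\beta)\big)\le c_1/2.$$
Let $B_i$ be the union of all connected sets $U\subseteq H$ such that
$$|U|\ge N,\qquad e(U,H\setminus U)\le\beta|U|,\qquad g_i(U)>-\gamma|U|.$$

**Lemma 4.** $\mathbb E|B_i|\le CVe^{-c_1I_iN/2}$.

To see this, consider a connected set $U\ni v$ with $\ell$ nodes and $e(U,H\setminus U)\le\beta\ell$. Explore it from $v$. At each step, take the first unexamined node of $H$ adjacent to the part of $U$ found so far, and record whether it belongs to $U$. The record determines $U$, and it has $\ell-1$ ones and at most $\beta\ell$ zeros. Padding the record with zeros shows that the number of such sets is at most
$$\binom{\ell+\lfloor\beta\ell\rfloor}{\lfloor\beta\ell\rfloor}\le\big(e(1+1/\beta)\big)^{\beta\ell}\le e^{c_1\ell/2}.$$
Lemma 1 and $I_i\ge1$ give $\mathbb P(v\in B_i)\le\sum_{\ell\ge N}e^{-c_1I_i\ell/2}$, which proves Lemma 4.

To finish, take $C_0=2/\beta$. Every connected $U\subseteq H$ satisfies
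$$g_i(U)+\gamma|U|\le\mu\,e(U,H\setminus U)+2|U\cap B_i|.\tag{8}$$
Indeed, the left side is at most $2|U|$. If $|U|<N$, then (8) follows from (7). If $e(U,H\setminus U)>\beta|U|$, it follows from $\mu\ge2/\beta$. Otherwise, either the left side is non-positive or $U\subseteq B_i$.

Summing (8) over the connected components of any $X\subseteq H$ gives
$$\Psi_i(X)\ge\frac\gamma2|X|-2|B_i|-\mu\,e(X,\mathcal V\setminus H).$$
Insert this in (5). The sparsity constraint gives $\sum_ir_{v,i}\le2k$, and therefore
$$\frac\gamma2\sum_{v\in H}\sum_ir_{v,i}\le2\sum_i|B_i|+2k\mu\,\partial H+\frac{d^2\mu^2nV}{4\gamma T}.\tag{9}$$
By Lemma 3, $\mu\,\partial H\le C(\Phi+N)$.

A wrong output on component $i$ requires $r_{v,i}\ge1/2$, so $|\hat\Omega_v\triangle\Omega|\le2\sum_ir_{v,i}$. Also $|\hat\Omega_v|\le2k$, so each of the at most $\Phi$ nodes outside $H$ adds at most $3/V$ to $\varepsilon$. Divide (9) by $kV$, take expectations and apply Lemma 4. This gives (4). □

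### 3.3. Exact detection and convergence

The *edge expansion* of $\mathcal G$ is $\varphi=\min\{\partial U/|U|:1\le|U|\le V/2\}$.

**Theorem 2.** *Let the signals be admissible, let $f\le\gamma\varphi V/(64d)$, and take $\mu=4/\varphi$. There is a set $D\supseteq F$, depending only on $\mathcal G$ and $F$, with $|D|\le2df/\varphi$ and the following property. With probability at least*
$$1-ne^{-cmV/k}-ke^{-cV},$$
*for every behavior of $F$ and every $T$,*
$$\sum_{t<T}\sum_{v\notin D}\|\hat s_v(t)-s\|_1\le M:=\frac{16d^2nV}{\gamma^2\varphi^2}.$$
*In that case, every $v\notin D$ has $\hat s_v(t)=s$ for all large $t$, and $\hat\Omega_v=\Omega$ when $T>2M$. For flat signals, the term $ke^{-cV}$ can be omitted.*

*Proof.* Let $D$ minimize $\partial D-\varphi|D|/2$ subject to $F\subseteq D$ and $|D|\le V/2$. Comparison with $F$ gives
$$\frac\varphi2|D|\le\partial D-\frac\varphi2|D|\le df.$$
Thus $|D|\le2df/\varphi$ and $\partial D\le2df$.

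Put $H=\mathcal V\setminus D$, so that $|H|\ge V/2$. By Lemma 1, with the stated probability, $g_i(H)\le-\gamma|H|$ for all $i$. On this event we show that $\Psi_i(X)\ge\gamma|X|/4$ for all $i$ and all $X\subseteq H$. Write $Y=H\setminus X$.

If $|D\cup X|\le V/2$, the minimality of $D$ gives $e(X,Y)-e(X,D)\ge\varphi|X|/2$. Hence
$$\Psi_i(X)\ge(-1-\gamma/2+2)|X|\ge\gamma|X|/4.$$

Otherwise $|Y|<V/2$, so $e(X,Y)\ge\varphi|Y|-e(Y,D)$. Moreover $-g_i(X)\ge\gamma|H|-|Y|$. Therefore
$$\Psi_i(X)\ge\frac\gamma2|H|+3|Y|-\mu\,\partial D\ge\frac\gamma2|H|-\frac{8df}{\varphi}\ge\frac\gamma4|H|.$$

Lemma 2 now gives $T\sum_{v\in H}\sum_ir_{v,i}\le M$. □

Once $\Omega$ is known, least squares recovers $x_v$, exactly if $\sigma_v=0$.

## 4. LOWER BOUNDS AND COMPARISON OF TOPOLOGIES

### 4.1. A lower bound for every graph

Throughout this section, assume $n\ge2^{16}k$. We use the instance in which $\Omega$ is a uniformly random $k$-set, $x_v=s$ and $\sigma_v^2=k$. For each $\Omega$, these signals are flat.

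**Theorem 3.** *On every graph, $\varepsilon^\star\ge\frac{3}{16}\,\Phi(f,N_0/8)/V$. This holds even if the faulty nodes are only silent.*

*Proof.* We first bound what a small group can learn.

**Lemma 5.** *Let $|U|\le N_0/8$. Any estimate $\hat\Omega$ computed from all the matrices, from $y_U=(y_v)_{v\in U}$ and from independent randomness satisfies*
$$\mathbb P(|\hat\Omega\triangle\Omega|\le k/4)\le1/4.$$

Each scalar measurement has variance $2k$ and noise variance $k$. The mutual information between $\Omega$ and the available data is therefore at most $\frac12m|U|\log2\le m|U|/2$.

For a fixed set $S$, the event $|S\triangle\Omega|\le k/4$ requires $|S|\le5k/4$ and $|S\cap\Omega|\ge3k/4$. Its probability is at most
$$2^{5k/4}(k/n)^{3k/4}\le(k/n)^{k/2}.$$
Fano's inequality for approximate recovery bounds the probability in the lemma by
$$\frac{m|U|/2+\log2}{(k/2)\log(n/k)}\le\frac{|U|}{N_0}+\frac18\le\frac14.$$
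This proves Lemma 5.

Now silence a set attaining $\Phi(f,N_0/8)$. A node in a component with fewer than $N_0/8$ nodes has access only to the measurements in that component. By Lemma 5, its expected contribution to $V\varepsilon$ is at least $3/16$. Each silent node contributes one. □

Combine this with Theorem 1, taking $N=\lceil CN_0\rceil$ and $T\ge L^2(n/k)^2$.

**Corollary 1.** *On every connected graph of maximum degree at most $d$,*
$$\frac3{16}\,\frac{\Phi(f,N_0/8)}{V}\ \le\ \varepsilon^\star\ \le\ C\left[\frac{\Phi(2f,CN_0)+N_0+1}{V}+\frac kn\right].$$
*Algorithm 1 attains the upper bound.*

### 4.2. Three families of networks

*Graphs whose small sets expand.* Suppose $\partial U\ge\varphi_0|U|$ whenever $|U|<N=\lceil C\log(n/k)\rceil$, with $\varphi_0>0$ fixed. Then $\Phi(2f,N)\le2f(1+d/\varphi_0)$. With only $m=k$ measurements, Theorem 1 gives error $O((f+N)/V+k/n)$ for all admissible signals. This covers every $d$-regular graph with $d\ge3$ and girth at least $N$, because its small sets induce forests.

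*Grids.* Consider a cubic grid of fixed dimension $j$, with $1\le N\le f\le V/2$. Then $\Phi(f,N)$ has order $\min\{V,fN^{1/j}\}$. The lower bound comes from cutting out cubes, and the upper bound from the grid isoperimetric inequality $\partial U\ge c|U|^{1-1/j}$ for $|U|\le V/2$ [18]. Thus, for $C(N_0+1)\le f\le V/4$ and up to an additive $O(k/n)$, the optimal error has order
$$\min\Big\{1,\ \frac fV\,(1+N_0)^{1/j}\Big\}.$$

*Planar graphs.* Deleting $O(V/\sqrt N)$ nodes from a planar graph leaves components with fewer than $N$ nodes [19]. By Theorem 3, if a fraction $\delta$ of the nodes may fail, an error below $3/16$ requires
$$m\ge c\,\delta^2k\log(n/k).$$
For fixed $\delta$, cooperation saves at most a constant factor, however large the network is.

### 4.3. Large girth does not ensure exact detection

Fix an algorithm. Call $v$ *protected under $F$* if $v\notin F$ and $\mathbb P(\hat\Omega_v\ne\Omega)\le1/3$ for all flat signals and all behaviors of $F$.

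On expanders with $V\ge C\log n$ and a small enough fraction of faults, Theorem 2 protects all but $O(f)$ nodes at $m=k$. Section 4.2 might suggest that large girth is enough for this. It is not.

**Theorem 4.** *For every $d\ge3$ and $\delta\in(0,1)$, there are $c_\delta>0$ and connected $d$-regular graphs of arbitrarily large girth with the following property. If $m\le c_\delta k\log(n/k)$, then for every algorithm some set of at most $\delta V$ faulty nodes leaves at least $V/3$ nodes unprotected.*

*Proof.* We begin with a restriction on pairs of faulty sets.

**Lemma 6.** *If the component $U$ of $v$ in $\mathcal G-(F\cup F')$ has at most $N_0/8$ nodes, then $v$ is not protected under both $F$ and $F'$.*

Draw $\Omega$, the matrices and all measurements $y$ as in Section 4.1. Given the matrices and $y_U$, draw a conditionally independent copy $(\Omega',y')$ of $(\Omega,y)$. Both instances have the law of the model, and $y'_U=y_U$. By Lemma 5, $\mathbb P(\Omega\ne\Omega')\ge3/4$.

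Take a copy of $\mathcal G-F$ with data $y$ and a copy of $\mathcal G-F'$ with data $y'$. Identify their two copies of $U$. Every outside neighbor of $U$ lies in $F\cup F'$, so it appears in at most one copy. Run the algorithm on this glued network, treating missing neighbors as silent.

The first copy is a legitimate execution with support $\Omega$ and faulty set $F$, in which the faulty nodes simulate the rest of the second copy. By symmetry, the second copy is a legitimate execution with support $\Omega'$ and faulty set $F'$. Node $v$ has a single output, so its two error probabilities sum to at least $3/4>2/3$. This proves Lemma 6.

We now construct the graph. Put $\psi=\delta/(8d)$, choose an integer $R$ with $(\cos\psi)^R\le\psi/3$, and let $c_\delta=1/(8d^R)$. Then $d^R\le N_0/8$.

Let $\mathcal G_0=(\mathcal V_0,\mathcal E_0)$ be a $d$-regular graph of girth greater than $R$. Such graphs exist with arbitrarily large girth [20]. On $\mathcal V_0\times\{0,1\}^{\mathcal E_0}$, join $(a,\omega)$ to $(a',\omega')$ when $\{a,a'\}\in\mathcal E_0$ and $\omega,\omega'$ differ exactly at that edge. Let $\mathcal G$ be a connected component. It covers $\mathcal G_0$ locally, so it is $d$-regular and its girth is no smaller.

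To $v=(a,\omega)$ assign the unit vector
$$\mathbf u_v=\bigotimes_{l\in\mathcal E_0}\big(\cos(\psi/2),\ (-1)^{\omega_l}\sin(\psi/2)\big).$$
The inner product of two such vectors is $\cos\psi$ raised to the Hamming distance between their labels $\omega$. In particular, adjacent nodes make an angle $\psi$. A shortest path of length $R$ projects to a non-backtracking walk in $\mathcal G_0$, which uses $R$ distinct edges. Hence
$$\langle\mathbf u_v,\mathbf u_w\rangle\le\psi/3\qquad\text{whenever }\mathrm{dist}(v,w)=R.\tag{10}$$

Let $\zeta$ be a standard Gaussian vector and put $\zeta_w=\langle\zeta,\mathbf u_w\rangle$. Let $F(\zeta)$ consist of the nodes $w$ for which $|\zeta_w|\le\psi$, or for which some neighbor's value has the opposite sign. An edge has opposite signs at its ends with probability $\psi/\pi$. Therefore
$$\mathbb E|F(\zeta)|\le\big(\sqrt{2/\pi}+d/\pi\big)\psi V\le\delta V/8.$$

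Fix $v$ and define the reflected vector $\zeta'=2\zeta_v\mathbf u_v-\zeta$. It has the same law as $\zeta$, and
$$\zeta'_v=\zeta_v,\qquad\zeta_w+\zeta'_w=2\zeta_v\langle\mathbf u_v,\mathbf u_w\rangle.$$
Suppose $|\zeta_v|\le3$ and $v\notin F(\zeta)\cup F(\zeta')$. Let $U$ be the component of $v$ after both sets are deleted. Throughout $U$, the values $\zeta_w$ and $\zeta'_w$ have the sign of $\zeta_v$ and modulus greater than $\psi$. Thus $\langle\mathbf u_v,\mathbf u_w\rangle>\psi/3$ for all $w\in U$. By (10), $U$ lies within distance $R-1$ of $v$, so $|U|\le d^R\le N_0/8$.

By Lemma 6, whenever $|\zeta_v|\le3$, node $v$ is unprotected under $F(\zeta)$ or under $F(\zeta')$. This also holds when $v$ belongs to one of these sets. The two sets have the same law, so
$$\mathbb P\big(v\text{ is unprotected under }F(\zeta)\big)\ge\tfrac12\,\mathbb P(|\zeta_v|\le3)>0.49.$$
Markov's inequality gives $\mathbb P(|F(\zeta)|>\delta V)\le1/8$. Averaging over $v$, some $F(\zeta)$ of size at most $\delta V$ leaves a fraction at least $0.49-1/8>1/3$ of the nodes unprotected. □

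This is consistent with Theorem 1. At large girth, a single attack causes a small average error. The same faulty nodes can nevertheless choose their victim from a third of the network.

## 5. CONCLUSIONS

For flat signals on bounded-degree graphs, the benefit of joint sparsity under faults is governed by how easily the graph splits into groups of size about $k\log(n/k)/m$. A thresholding iteration that exchanges only supports attains this limit, within the constants and additive terms of Corollary 1, even against colluding nodes. Guaranteeing exact detection at a fixed set of nodes is a stronger requirement: expansion provides it, while large girth does not.

Unlike DiT, the algorithm uses an upper bound on the sparsity and the amplitude parameter $\theta$. The lower bounds concern noisy measurements, and we have not optimized the constants. It remains open to find a geometric characterization of the graphs on which most nodes can be protected with $O(k)$ measurements.
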